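\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\eff}{eff}

\begin{document}

\title{\bf Sequential Least-Squares Estimators with Rounded Residuals: OLS Precision at Three FLOPs per Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many floating-point operations (FLOPs) are needed to match the precision of ordinary least squares (OLS) in a linear model with $N$ samples and $d$ features. The sequential sketching method of Chen, Xie and Yang spends $Nd\log_2N$ FLOPs on initialization and $4Nd$ on each full gradient. We give a sequential estimator that attains the OLS covariance up to a factor $1+o(1)$ with $(3+o(1))Nd$ FLOPs in total, which is less than one gradient evaluation. This holds for every feature matrix and all uncorrelated noise of constant variance, when $d\to\infty$ and $N\gg d^2\log^7N$. The constant $3$ is optimal among adaptive algorithms built from row combinations and inner products, a class that contains the usual sketching solvers. For Gaussian data we also determine the best precision attainable in this class with $cNd$ FLOPs, for every $c>0$.

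\medskip
\noindent{\bf Keywords:} least-squares estimation, randomized sketching, operation count, lower bounds

\noindent{\bf MSC codes:} 65F20, 65Y20, 62J05, 68W20
\end{abstract}

\section{Introduction}

Consider the linear statistical model
\[
Y=X\beta+\zeta,
\]
where $X\in\R^{N\times d}$ has rank $d$ and the noise satisfies $\E\zeta=0$ and $\Cov(\zeta)=\sigma^2I_N$. Both $\beta$ and $\sigma$ are unknown. With $H=X^\top X$, the OLS estimator $\hat\beta=H^{-1}X^\top Y$ has covariance $\sigma^2H^{-1}$ and prediction risk $\E\|X(\hat\beta-\beta)\|^2=\sigma^2d$. A direct solver needs order $Nd^2$ FLOPs, and randomized sketching aims at the same precision for less.

\textit{Sketch-and-Solve} methods \cite{Sar,CW} solve one compressed least-squares (LS) problem. With $m$ sketched rows they inflate the risk by a factor of order $N/m$ \cite{PW,DL}. \textit{Iterative-Sketching} methods \cite{PW} avoid this loss by using the sketch only as a preconditioner, but each step needs a full gradient, which costs $4Nd$ FLOPs. Iterative Double Sketching (IDS) \cite{IDS} saves work by sketching the early gradients too.

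Chen, Xie and Yang \cite{CXY} proposed SLSE-FRS, which passes through sketched subproblems of increasing size and ends with $s$ full-gradient steps. Let $\delta_\star=\E\|X(\hat\beta-\beta)\|$. Their main result \cite[Theorem 4.2]{CXY} states that, with high probability, after $T$ steps in total,
\begin{equation}\label{eq:old}
\E\|X(\beta_T-\beta)\|\le 3^{-T}\,\E\|X(\beta_0-\beta)\|+\bigl[1+3^{-s}(1+2C)\bigr]\delta_\star .
\end{equation}
Here $C\delta_\star$ bounds the errors of the sketched estimators, and all iteration counts must exceed an unspecified constant. A 2026 sequel \cite{SPCG} removes that requirement and improves the rate from $1/3$ to $1/4$. Both methods cost at least $Nd\log_2N+4sNd$ FLOPs.

For very tall problems, existing tools remove the logarithm. The cheapest route we know is one CountSketch followed by one full-gradient correction (see \cite{AAR} for such corrections), which costs about $5Nd$. Three questions remain. Can OLS precision cost less than a single gradient? What is the smallest possible constant? What precision is possible with a smaller budget?

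\subsection{Contributions}

First, we introduce Sequential Least-Squares Estimators with Rounded Residuals (SLSE-RR). Each row is used in one inner product, which gives its residual, and is then added to one bucket. The bucket sums supply the gradient, the Hessian sketch and a test for influential rows. The leading cost is therefore three FLOPs per nonzero entry of $X$.

Second, we prove a stronger form of \eqref{eq:old} for this estimator (Theorem \ref{thm:main}). For any $\epsilon\in(0,1]$ and $s\ge0$, its covariance is at most $1+2\epsilon^2(\epsilon/5)^{2s}$ times that of OLS. The initial error and the constant $C$ disappear, and $\epsilon$ may tend to zero without changing the leading cost. In particular, no full-gradient step is needed.

Third, we prove a matching lower bound for algorithms that access $X$ through row combinations and inner products. For Gaussian data we find the optimal risk in this class at every budget $cNd$ (Theorem \ref{thm:frontier}). It equals the OLS risk exactly when $c\ge3$.

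\subsection{Additional related work}

For independent, identically distributed observations, streaming methods reach full efficiency in $O(Nd)$ time under distributional assumptions \cite{FGKS,GW,GPS}. They evaluate the gradient of essentially every observation, which alone costs $4Nd$. For arbitrary data, the method of \cite{SVRN} contracts the squared error by $\tilde O(d/N)$ in a constant number of passes, after $O(Nd\log N+d^3\log d)$ preprocessing. It is designed for precision far beyond the noise level. Dynamic LS algorithms \cite{JPW} approximate the objective value in nearly linear time. Their cost is polynomial in the inverse relative error, and OLS precision corresponds to relative error $o(d/N)$.

Several of our ingredients are known. Grouping vectors with equal coefficients underlies the Mailman algorithm \cite{LZ}. Unbiased rounding is common in gradient compression \cite{QSGD}, and dropping small residuals is the censoring idea of \cite{BKG}. Our recursion is a streaming Newton method in the spirit of \cite{GW}. Its analysis uses online leverage scores \cite{CMP}, refreshed Gaussian probes \cite{JPW}, a potential familiar from online regression \cite{AW}, and matrix concentration \cite{Tropp}. The lower bound follows the van Trees method \cite{GL}, bounds a conditional score as in \cite{BHO}, and uses a variance decomposition similar to the revealment argument of \cite{SS}.

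\subsection{Organization}

Section \ref{sec:frame} describes the framework and Section \ref{sec:impl} its implementation. Section \ref{sec:conv} states the convergence and complexity bounds, Section \ref{sec:opt} treats optimality, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order. The $t$-th row of $X$ is $x_t^\top$. It has $\nu_t$ nonzero entries, and $\nnz(X)=\sum_t\nu_t$. Zero rows can be discarded, so we assume $\nu_t\ge1$. The matrix $X_{[n]}$ is $X$ with all rows after the $n$-th set to zero, and $H_n=X_{[n]}^\top X_{[n]}$.

Arithmetic is exact. Each arithmetic operation, square root, comparison, integer part and random draw counts as one FLOP.

\section{The SLSE-RR framework}\label{sec:frame}

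Like SLSE-FRS, the framework has two stages. The 1st stage divides the rows into consecutive blocks $\cI_i=\{n_{i-1}+1,\dots,n_i\}$, $i=1,\dots,K$, with data $(X_i,Y_i)$. Each block contributes one row $\xi_i^\top X_i$ to the sketch, where $\xi_i$ is a fresh vector of independent uniform signs. The choice of $\cI_i$ may depend on $X$, on earlier signs and on auxiliary randomness, but not on $\xi_i$ or the residuals. From $\hat H_0=0$ and $\theta_0=0$ we compute
\begin{equation}\label{eq:update}
\hat H_i=\hat H_{i-1}+X_i^\top\xi_i\xi_i^\top X_i,\qquad
\theta_i=\theta_{i-1}+\hat H_i^+X_i^\top\tilde\rho_i,
\end{equation}
where $\tilde\rho_i$ is a rounded version of the residual $Y_i-X_i\theta_{i-1}$. The optional 2nd stage uses full gradients.

\begin{algorithm}[ht]
\caption{The SLSE-RR framework}\label{alg:frame}
\begin{algorithmic}
\STATE \textsc{1st stage:} for $i=1,\dots,K$, choose $\cI_i$ and apply \eqref{eq:update}. Set $\beta_0=\theta_K$.
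\STATE \textsc{2nd stage:} for $j=1,\dots,s$, set $\beta_j=\beta_{j-1}+\hat H_K^+X^\top(Y-X\beta_{j-1})$.
\STATE Return $\beta_s$.
\end{algorithmic}
\end{algorithm}

Compressing a block to one row is safe when the block is small relative to the data already seen. For $A\succeq0$, let
\[
\phi_A(\cI)=\sum_{t\in\cI}\ \sup_u\,\bigl(2x_t^\top u-u^\top Au\bigr).
\]
The $t$-th term equals $x_t^\top A^+x_t$ if $x_t$ lies in the range of $A$, and is infinite otherwise. If $A\succeq aA'$ with $a>0$, then $\phi_A\le\phi_{A'}/a$. For $\epsilon\in(0,1]$ and $\delta\in(0,1/3)$, put
\[
\Lambda=\log(2N/\delta),\qquad \eta=\frac{\epsilon^2}{5000\Lambda}.
\]

\begin{definition}
The block $\cI_i$ is \emph{admissible} if $|\cI_i|=1$ or $\phi_{\hat H_{i-1}}(\cI_i)\le\eta$.
\end{definition}

\section{An efficient SLSE-RR}\label{sec:impl}

Evaluated directly, \eqref{eq:update} costs five FLOPs per nonzero entry, before admissibility is checked. We now do everything with three. Set
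\[
r=\Bigl\lceil\frac{72d\Lambda^2}{\eta\delta}\Bigr\rceil,\qquad k=\lceil2\log r\rceil,\qquad Q=\lceil\epsilon^{-2}\rceil,\qquad B=\frac{rd(Q+k)}{\epsilon}.
\]
Let $\theta$ and $\hat H$ be the current state, and let $\cI$ be a candidate block with $\nu=\sum_{t\in\cI}\nu_t$ nonzero entries.

\paragraph{Rounding.} Compute $\rho_t=y_t-x_t^\top\theta$ for $t\in\cI$, and the grid width
\[
\gamma=\epsilon\Bigl(\frac1\nu\sum_{t\in\cI}\nu_t\rho_t^2\Bigr)^{1/2}.
\]
If $|\rho_t|\le Q\gamma$, round $\rho_t/\gamma$ to an adjacent integer $q_t$, independently at random and without bias, and let $\tilde\rho_t=\gamma q_t$. If $\gamma=0$, take $q_t=0$. The other rows are \emph{outliers}, and for them $q_t=0$ and $\tilde\rho_t=\rho_t$. The outliers contain at most $\nu/(Q\epsilon)^2\le\epsilon^2\nu$ nonzero entries.

\paragraph{Buckets.} For each $t\in\cI$, draw independently a uniform index $h_t\in\{1,\dots,r\}$ and two uniform signs $\xi_t,\xi_t'$. Add $x_t$ to the bucket labelled $(h_t,\xi_t,\xi_t',q_t)$. Let $S$ be the CountSketch matrix with entries $S_{h_t,t}=\xi_t'$. From the $4r(2Q+1)$ bucket sums we obtain
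\[
SX_{\cI},\qquad \sum_t\xi_tx_t,\qquad \gamma\sum_tq_tx_t
\]
in $O(rQd)$ FLOPs. Adding $\rho_tx_t$ to the last vector for each outlier gives $X_{\cI}^\top\tilde\rho$.

\paragraph{Test.} We maintain the projector onto $\ker\hat H$ and a matrix $F$ of full column rank with $FF^\top=\hat H^+$. Draw a standard Gaussian vector $w$ in $\ker\hat H$ and a standard Gaussian matrix $G$ with $k$ columns. Accept $\cI$ if
\begin{equation}\label{eq:test}
SX_{\cI}w=0\qquad\text{and}\qquad\|SX_{\cI}FG\|_F^2\le k\eta/15 .
\end{equation}
The test is computed from the buckets, but its outcome does not depend on $Y$, on the rounding, or on the signs $\xi_t$ of this block. It costs $O(rkd)$ FLOPs, since $r\ge d$.

When $vv^\top$ is added to $\hat H$, let $v_0$ be the component of $v$ in $\ker\hat H$ and let $a=F^\top v$. If $v_0=0$, replace $F$ by $F(I+aa^\top)^{-1/2}$. Otherwise replace it by $[\,F-v_0a^\top/\|v_0\|^2,\ v_0/\|v_0\|^2\,]$ and remove the direction $v_0$ from the projector. Either case costs $O(d^2)$. The total work for one candidate is thus
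\begin{equation}\label{eq:cost}
(3+2\epsilon^2)\nu+O(|\cI|)+O(\epsilon B).
\end{equation}

\begin{algorithm}[ht]
\caption{An efficient SLSE-RR}\label{alg:main}
\begin{algorithmic}
\STATE Order the rows uniformly at random.
\STATE Cut them into consecutive chunks, closing a chunk once it has at least $B$ nonzero entries.
\STATE Call \textsc{Process} on each chunk in turn. Then run the 2nd stage of Algorithm \ref{alg:frame}.
\STATE \textsc{Process}$(\cI)$:
\STATE \quad If $|\cI|=1$, apply \eqref{eq:update} without rounding and return.
\STATE \quad Round the residuals, fill the buckets and run the test \eqref{eq:test}, with fresh randomness.
\STATE \quad If $\cI$ is accepted, apply \eqref{eq:update}. Otherwise call \textsc{Process} on its two halves in turn.
\end{algorithmic}
\end{algorithm}

\section{The convergence of SLSE-RR}\label{sec:conv}

By \emph{sketching randomness} we mean the row order, the tests and the signs. Once it is fixed, the 1st stage is linear: $\theta_i=\Theta_i(Y+\omega)$, where $\omega_t=\tilde\rho_t-\rho_t$ and $\Theta_i\in\R^{d\times N}$ vanishes beyond column $n_i$. The first theorem says that $\Theta_i$ is close to the OLS map of the rows seen so far.

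\begin{theorem}\label{thm:stage}
Fix any order of the rows in Algorithm \ref{alg:frame}. With probability at least $1-\delta$, the following holds for every $i$ such that $\cI_1,\dots,\cI_i$ are admissible. With $n=n_i$, we have $\Theta_iX=H_n^+H_n$ and
\begin{equation}\label{eq:stage}
(1-\tfrac\epsilon6)H_n\preceq\hat H_i\preceq(1+\tfrac\epsilon6)H_n,\qquad
\bigl\|H_n^{1/2}(\Theta_i-X_{[n]}^+)\bigr\|\le\epsilon .
\end{equation}
\end{theorem}

Our main theorem also accounts for the test and the rounding. As in \cite{CXY}, its probability refers to the sketching randomness. Expectations and covariances are over the noise and the rounding.

\begin{theorem}\label{thm:main}
Let $X$ have rank $d$, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/3)$. With probability at least $1-3\delta$, Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] For all $\beta$, all noise with mean zero and covariance $\sigma^2I_N$, and all $s\ge0$, the estimator $\beta_s$ is unbiased and
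\begin{align}
\Cov(\beta_s)&\preceq\bigl[1+2\epsilon^2(\epsilon/5)^{2s}\bigr]\,\sigma^2H^{-1},\label{eq:cov}\\
\E\|X(\beta_s-\beta)\|&\le\delta_\star+\epsilon(\epsilon/5)^s\,\sigma\sqrt{2d}.\label{eq:first}
\end{align}
\item[(ii)] The 1st stage, including all preprocessing, costs
\[
(3+O(\epsilon))\nnz(X)+O(N)+O\bigl(d^3\Lambda^7\epsilon^{-7}\delta^{-2}\bigr)
\]
FLOPs. Each step of the 2nd stage costs $4\nnz(X)+O(d^2)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

For Gaussian noise we have $\delta_\star\ge\sigma\sqrt{2d/\pi}$, so \eqref{eq:first} gives a direct counterpart of \eqref{eq:old}:
\[
\E\|X(\beta_s-\beta)\|\le\bigl[1+2\epsilon(\epsilon/5)^s\bigr]\delta_\star .
\]
Now suppose that $d\to\infty$ and $N/(d^2\log^7N)\to\infty$. Take $s=0$ and let $\epsilon,\delta\to0$ slowly. Then $(3+o(1))Nd$ FLOPs estimate every linear function of $\beta$ with $1+o(1)$ times the OLS variance. Neither bound depends on the condition number of $X$, its leverage scores, or the noise level.

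\section{The optimality of SLSE-RR}\label{sec:opt}

The lower bound concerns the following class, in which only access to $X$ is charged.

\begin{definition}
A \emph{row algorithm} knows $Y$, may use randomness, and may perform any computation on what it has learned at no charge. It holds a list of stored rows, initially the rows of $X$, and chooses adaptively among three operations.
\begin{itemize}
\item \emph{Combination}, at charge $d$: store $\alpha u+\alpha'u'$, for stored rows $u,u'$ and chosen scalars $\alpha,\alpha'$.
\item \emph{Inner product}, at charge $2d$: learn $u^\top b$, for a stored row $u$ and a chosen $b\in\R^d$.
\item \emph{Inspection}, free but allowed only $o(N)$ times: learn all entries of a stored row.
\end{itemize}
\end{definition}

A Hadamard transform or a CountSketch is a sequence of combinations. A gradient consists of inner products, combinations and one inspection. A Hessian sketch with $o(N)$ rows can be inspected and factorized for free. Hence the class contains SLSE-FRS, IDS and the sketch-preconditioned Krylov methods.

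For dense $X$, the class also contains Algorithm \ref{alg:main} in the regime above. It inspects only bucket sums, outliers and singleton blocks. With the at most $r$ rejections guaranteed by Lemma \ref{lem:good}, these number $O(\epsilon N+rB/d)=o(N)$.

In the \emph{Gaussian model}, the rows are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ unknown, and $\zeta\sim\mathcal N(0,\sigma^2I_N)$ is independent of $X$. For a sequence of estimators $\tilde\beta$, define the asymptotic prediction risk relative to OLS by
\[
\mathrm{PE}=\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \sup_{\beta,\sigma,\Sigma}\ \E\min\Bigl\{T,\frac{\|X(\tilde\beta-\beta)\|^2}{\sigma^2d}\Bigr\},
\]
where the expectation is over all randomness. Because of the truncation, the lower bound also covers methods that fail, or exceed their budget, with probability $o(1)$.

Let $g\sim\mathcal N(0,1)$ and $h(\lambda)=\E(g^2-\lambda)_+$. Let $\lambda_*\approx0.372$ be the root of $h(\lambda)=2\lambda$, and put
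\[
\eff(c)=\min_{0\le\lambda\le\lambda_*}\bigl[h(\lambda)+(c-2)\lambda\bigr].
\]

\begin{theorem}\label{thm:frontier}
Fix $c>0$ and let $d\to\infty$ in the Gaussian model.
\begin{enumerate}
\item[(i)] If $N/d\to\infty$, every row algorithm of total charge at most $(c+o(1))Nd$ has $\mathrm{PE}\ge1/\eff(c)$.
\item[(ii)] If $N/(d^2\log^2N)\to\infty$, some row algorithm has $\mathrm{PE}=1/\eff(c)$. Its charge and its total FLOP count are both at most $(c+o(1))Nd$.
\end{enumerate}
\end{theorem}

The minimum can be evaluated. For $a\in(0,1]$, define $\lambda_a\ge0$ by $\Pr\{g^2>\lambda_a\}=a$, and let
\[
\psi(a)=\E[g^2\mathbf 1\{g^2>\lambda_a\}]=h(\lambda_a)+a\lambda_a .
\]
The function $h$ is convex, with $h'(\lambda)=-\Pr\{g^2>\lambda\}$. With $c_*=2+\Pr\{g^2>\lambda_*\}\approx2.54$, it follows that
\begin{equation}\label{eq:eff}
\eff(c)=\begin{cases}\lambda_*c,&0<c\le c_*,\\ \psi(c-2),&c_*\le c\le3,\\ 1,&c\ge3.\end{cases}
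\end{equation}
In particular, $\eff(c)<1$ for $c<3$. No row algorithm can therefore improve the constant in Theorem \ref{thm:main}, even on Gaussian data. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{The optimal risk relative to OLS for a budget of $cNd$ FLOPs.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$c$&$1$&$2$&$c_*$&$2.75$&$3$\\
\midrule
$1/\eff(c)$&$2.69$&$1.34$&$1.06$&$1.01$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For tall problems, OLS precision can be reached with three FLOPs per entry of the feature matrix, and no row algorithm can do with fewer. The lower bound does not cover arbitrary arithmetic algorithms, such as those that process the entries of $X$ nonlinearly. Their optimal constant remains open.

Our results concern operation counts in exact arithmetic, and we report no experiments. The constants and logarithms in the $d^3$ term have not been optimized, and that term exceeds the factorization cost in \cite{CXY}. Reducing it would be the first step toward a practical implementation.

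\appendix
\section{Appendix}

\subsection{Notations and standard facts}

Let $E_j=X_j^\top(\xi_j\xi_j^\top-I)X_j$. Then $\hat H_i-H_{n_i}=\sum_{j\le i}E_j$, and $E_j=0$ for singleton blocks. We write $A^{+/2}=(A^+)^{1/2}$ and use three known facts.
\begin{itemize}
\item[(F1)] For a fixed symmetric $A$ and a random symmetric $Z$, $\E\tr e^{A+Z}\le\tr e^{A+\log\E e^Z}$ \cite[Corollary 3.3]{Tropp}.
\item[(F2)] With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt d+t$ of $\sqrt N$ \cite{DS}.
\item[(F3)] If $G$ is a standard Gaussian $m\times d$ matrix and $m>d+3$, then \cite{vR}
\[
\E(G^\top G)^{-1}=\frac{I}{m-d-1},\qquad \E(G^\top G)^{-2}=\frac{(m-1)I}{(m-d)(m-d-1)(m-d-3)}.
\]
\end{itemize}

\subsection{Proof of Theorem \ref{thm:stage}}

The iterates depend on earlier signs, so we need concentration for adaptively chosen matrices.

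\begin{lemma}\label{lem:conc}
Let $(\mathcal F_j)$ be a filtration and let $\tau,\delta'\in(0,1)$. Let $V_j$ be $\mathcal F_{j-1}$-measurable matrices with $D$ columns such that
\[
\|V_j\|_F^2\le\kappa:=\frac{\tau^2}{4\log(2D/\delta')}.
\]
Let $\xi_j$ be $\mathcal F_j$-measurable and, given $\mathcal F_{j-1}$, a uniform sign vector. With probability at least $1-\delta'$, for all $i$ and both signs,
\[
\pm\sum_{j\le i}V_j^\top(\xi_j\xi_j^\top-I)V_j\preceq\tau\Bigl(I+\sum_{j\le i}V_j^\top V_j\Bigr).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{j-1}$, drop the index, and let $v=V^\top\xi$. Even moments of a sign sum are at most the Gaussian ones, so $\E(a^\top v)^{2p}\le(2p-1)!!\,\|Va\|^{2p}$. Minkowski's inequality over the coordinates gives $\E\|v\|^{2p}\le(2p-1)!!\,\kappa^p$. By H\"older's inequality and $(2p-1)!!\le2^{p-1}p!$,
\[
0\preceq\E(vv^\top)^p\preceq p!\,(2\kappa)^{p-1}V^\top V .
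\]
Take $\lambda=\tau/(4\kappa)$. Since $\sum_{p\ge2}(\tau/2)^{p-1}\le\tau$,
\[
\E e^{\pm\lambda vv^\top}\preceq I+\lambda(\tau\pm1)V^\top V\preceq e^{\lambda(\tau\pm1)V^\top V}.
\]
By (F1) and operator monotonicity of the logarithm,
\[
\tr\exp\Bigl(\lambda\sum_{j\le i}\bigl[\pm V_j^\top(\xi_j\xi_j^\top-I)V_j-\tau V_j^\top V_j\bigr]\Bigr)
\]
is a nonnegative supermartingale starting at $D$. If the claim fails for one sign, the corresponding process exceeds $e^{\lambda\tau}=2D/\delta'$. By Ville's inequality this has probability at most $\delta'/2$.
\end{proof}

\begin{lemma}\label{lem:id}
Suppose that $\cI_1,\dots,\cI_i$ are admissible, and let $n=n_i$. Then $\hat H_i$ and $H_n$ have the same range, which contains the range of $\Theta_i$. Moreover, $\Theta_iX=H_n^+H_n$ and
\begin{equation}\label{eq:id}
\hat H_i\Theta_i=X_{[n]}^\top+\sum_{j\le i}E_j\Theta_{j-1}.
\end{equation}
Let $P$ stack the matrices $X_j\Theta_{j-1}$ over the non-singleton blocks $j\le i$. For every unit vector $y\in\R^N$,
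\begin{equation}\label{eq:energy}
(1-\eta)(\|Py\|-1)_+^2\le1+\sum_{j\le i}y^\top\Theta_{j-1}^\top E_j\Theta_{j-1}y .
\end{equation}
\end{lemma}

\begin{proof}
Singletons enter $\hat H$ exactly, and the rows of any other admissible block already lie in its range. This proves the claims about ranges.

For any $y$, put $\theta_j=\Theta_jy$ and $\rho_j=y_{\cI_j}-X_j\theta_{j-1}$. Then
\[
\hat H_j\theta_j=\hat H_j\theta_{j-1}+X_j^\top\rho_j=\hat H_{j-1}\theta_{j-1}+E_j\theta_{j-1}+X_j^\top y_{\cI_j},
\]
and summing gives \eqref{eq:id}. If $y=Xb$, the same relation reads $\hat H_j(\theta_j-b)=(\hat H_{j-1}+E_j)(\theta_{j-1}-b)$. Since $E_j$ vanishes on $\ker\hat H_{j-1}$, induction gives $\hat H_j(\theta_j-b)=0$. Hence $\Theta_iX=H_n^+H_n$.

Expanding the square gives
\[
\theta_j^\top\hat H_j\theta_j-\theta_{j-1}^\top\hat H_{j-1}\theta_{j-1}
=\theta_{j-1}^\top E_j\theta_{j-1}+\|y_{\cI_j}\|^2-\rho_j^\top(I-X_j\hat H_j^+X_j^\top)\rho_j .
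\]
The norm of $X_j\hat H_j^+X_j^\top$ is at most $1$ for a singleton and at most $\eta$ otherwise. Sum over $j$ and use $\theta_i^\top\hat H_i\theta_i\ge0$. For unit $y$, the stacked residuals of the non-singleton blocks have norm at least $\|Py\|-1$, which proves \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stage}]
Let $\tau=\epsilon/12$. Let $\mathcal F_{j-1}$ be generated by $\xi_1,\dots,\xi_{j-1}$ and the randomness used to choose $\cI_1,\dots,\cI_j$. For each fixed $n\le N$, define
\[
V_j^{(n)}=X_j\,[\,H_n^{+/2},\ \Theta_{j-1}\,]
\]
if block $j$ exists, is not a singleton, and this matrix has squared Frobenius norm at most $4\eta$. Otherwise let $V_j^{(n)}=0$. Lemma \ref{lem:conc} applies with $D=d+N$ and $\delta'=\delta/N$, because $\log(2D/\delta')\le2\Lambda$ and $4\eta\le\tau^2/(8\Lambda)$. With probability at least $1-\delta$, its conclusion holds for every $n$. We work on this event and use induction on $i$.

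Suppose that the first $i$ blocks are admissible and that \eqref{eq:stage} holds for all $j<i$. Lemma \ref{lem:id} gives $(\Theta_j-X_{[n_j]}^+)X_{[n_j]}=0$. The rows of $\Theta_j-X_{[n_j]}^+$ are therefore orthogonal to those of $X_{[n_j]}^+$, and \eqref{eq:stage} implies
\begin{equation}\label{eq:gram}
\Theta_j\Theta_j^\top\preceq(1+\epsilon^2)H_{n_j}^+ .
\end{equation}
Take $n=n_i$. For a non-singleton block $j\le i$,
\[
\|X_j[\,H_n^{+/2},\Theta_{j-1}]\|_F^2\le3\phi_{H_{n_{j-1}}}(\cI_j)\le3(1+\tfrac\epsilon6)\eta\le4\eta,
\]
so none of these matrices was replaced by zero. Thus $W=\sum_{j\le i}V_j^{(n)\top}(\xi_j\xi_j^\top-I)V_j^{(n)}$ has the blocks
\[
W_{11}=H_n^{+/2}(\hat H_i-H_n)H_n^{+/2},\quad
W_{12}=H_n^{+/2}\sum_{j\le i}E_j\Theta_{j-1},\quad
W_{22}=\sum_{j\le i}\Theta_{j-1}^\top E_j\Theta_{j-1}.
\]
Lemma \ref{lem:conc} gives $\|W_{11}\|\le2\tau$, which is the first claim in \eqref{eq:stage}.

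It also gives $W_{22}\preceq\tau(I+P^\top P)$. Since $\eta,\tau\le0.1$, inequality \eqref{eq:energy} shows that $p=\|P\|$ satisfies $0.9(p-1)_+^2\le1.1+0.1p^2$. Hence $p^2\le6$. It follows that $\|\sum_{j\le i}V_j^{(n)\top}V_j^{(n)}\|\le7$ and $\|W\|\le8\tau$.

Finally, \eqref{eq:id} and $X_{[n]}^+=H_n^+X_{[n]}^\top$ yield
\[
(I+W_{11})\,H_n^{1/2}(\Theta_i-X_{[n]}^+)=W_{12}-W_{11}H_n^{+/2}X_{[n]}^\top .
\]
Therefore $\|H_n^{1/2}(\Theta_i-X_{[n]}^+)\|\le10\tau/(1-2\tau)\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first show that the test is reliable and rarely rejects.

\begin{lemma}\label{lem:test}
Condition on the history before a test of $\cI$, and let $\hat\mu=\phi_{\hat H}(\cI)$. The test rejects with probability at most $15\hat\mu/\eta$. If $\hat\mu>\eta$, it accepts with probability at most $9/r$.
\end{lemma}

\begin{proof}
For a fixed matrix $A\ne0$ with rows $a_t^\top$, the variable $\|SA\|_F^2$ has mean $\|A\|_F^2$ and variance $\frac2r\sum_{t\ne u}(a_t^\top a_u)^2\le\frac2r\|A\|_F^4$. By Chebyshev's inequality,
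\begin{equation}\label{eq:cs}
\Pr\{\|SA\|_F^2\le\tfrac12\|A\|_F^2\}\le8/r .
\end{equation}
If $\hat\mu=\infty$, then $X_{\cI}w\ne0$ almost surely, and \eqref{eq:cs} applies.

If $\hat\mu<\infty$, then $X_{\cI}w=0$ and $\E\|SX_{\cI}FG\|_F^2=k\hat\mu$. Markov's inequality gives the first claim. For $Z=\|X_{\cI}FG\|_F^2$ and $\lambda>0$,
\[
\E e^{-\lambda Z}=\det(I+2\lambda F^\top X_{\cI}^\top X_{\cI}F)^{-k/2}\le(1+2\lambda\hat\mu)^{-k/2}.
\]
The choice $\lambda=e^2/(2\hat\mu)$ gives $\Pr\{Z\le e^{-2}k\hat\mu\}\le e^{-k/2}\le1/r$. The second claim follows from this, \eqref{eq:cs} and $2e^2<15$.
\end{proof}

\begin{lemma}\label{lem:good}
With probability at least $1-3\delta$, the event of Theorem \ref{thm:stage} holds, all blocks of Algorithm \ref{alg:main} are admissible, and at most $r$ tests reject.
\end{lemma}

\begin{proof}
Let $\ell_t=x_t^\top H_t^+x_t$. Given the set of the first $t$ rows, the last of them is uniform, and their leverage scores sum to at most $d$. So $\E\ell_t\le d/t$ and $\E\sum_t\ell_t\le d\Lambda$.

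For an interval $\cI=\{n+1,\dots,n'\}$, put $\mu(\cI)=\phi_{H_n}(\cI)$. We claim that
\[
\min\{1,\mu(\cI)\}\le2\sum_{t\in\cI}\ell_t .
\]
If $\mu(\cI)=\infty$, some row of $\cI$ increases the rank and has $\ell_t=1$. Otherwise take determinants on the range of $H_n$. The claim then follows from
\[
1-\sum_{t\in\cI}\ell_t\le\prod_{t\in\cI}(1-\ell_t)=\frac{\det H_n}{\det H_{n'}}\le\frac1{1+\mu(\cI)}.
\]
The intervals that could be tested are determined by the row order. They form at most $\lceil\log_2N\rceil\le2\Lambda$ levels of disjoint intervals. Summing over all of them,
\begin{equation}\label{eq:sum}
\E\sum_{\cI}\min\{1,\mu(\cI)\}\le4d\Lambda^2 .
\end{equation}

Call a test \emph{regular} if $\hat H\succeq\frac56H_n$ when it is made. Regularity is determined by the history and implies $\hat\mu\le\frac65\mu(\cI)$. By Lemma \ref{lem:test}, a regular test rejects with probability at most $(18/\eta)\min\{1,\mu(\cI)\}$. It accepts an inadmissible block with probability at most $(11/(r\eta))\min\{1,\mu(\cI)\}$.

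By \eqref{eq:sum}, the expected number of regular rejections is at most $\delta r$, so more than $r$ occur with probability at most $\delta$. Likewise, some regular test accepts an inadmissible block with probability at most $\delta$. Exclude these two events and the failure event of Theorem \ref{thm:stage}. By that theorem, a first inadmissible block would have been accepted by a regular test. Hence there is none, and all tests are regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix the sketching randomness in the event of Lemma \ref{lem:good}. This event does not depend on $Y$ or on the rounding.

\emph{Cost.} Every chunk has at most $2B$ nonzero entries, and all but the last have at least $B$. By \eqref{eq:cost}, the calls on chunks cost $(3+O(\epsilon))\nnz(X)+O(N+B)$. There are at most $2r$ further calls, each of cost $O(B)$. Since $r=O(d\Lambda^3\epsilon^{-2}\delta^{-1})$ and $Q+k=O(\Lambda\epsilon^{-2})$, we have $rB=O(d^3\Lambda^7\epsilon^{-7}\delta^{-2})$. A step of the 2nd stage is one gradient and two products with $F$. This proves (ii).

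\emph{Rounding errors.} Each $\omega_t$ has mean zero given $\zeta$ and the earlier rounding errors. Provided they are square integrable, the $\omega_t$ are thus uncorrelated with each other and with $\zeta$. We show by induction over the blocks that
\begin{equation}\label{eq:omega}
\E\omega_t^2\le\epsilon^2\sigma^2/2 .
\end{equation}
Singletons are not rounded. In any other block $\cI_i$, the row $x_t$ lies in the range of $H_{n_{i-1}}$, so
\[
\rho_t=\zeta_t-x_t^\top\Theta_{i-1}(\zeta+\omega).
\]
The second term involves only earlier coordinates, and $\|\Theta_{i-1}^\top x_t\|^2\le3\eta$ by \eqref{eq:gram} and admissibility. Hence $\E\rho_t^2\le\sigma^2(1+\frac92\eta)\le2\sigma^2$ and $\E\gamma^2\le2\epsilon^2\sigma^2$. Unbiased rounding has conditional variance at most $\gamma^2/4$, which gives \eqref{eq:omega}.

\emph{Precision.} Since $\Theta_KX=I$,
\[
\beta_0-\hat\beta=(\Theta_K-X^+)\zeta+\Theta_K\omega .
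\]
This vector has mean zero. It is uncorrelated with $\hat\beta$, because $(\Theta_K-X^+)X=0$. By \eqref{eq:stage}, \eqref{eq:gram} and \eqref{eq:omega}, its covariance is at most $2\epsilon^2\sigma^2H^{-1}$.

Each step of the 2nd stage multiplies $H^{1/2}(\beta_j-\hat\beta)$ by $I-H^{1/2}\hat H_K^{-1}H^{1/2}$. This matrix has norm at most $(\epsilon/6)/(1-\epsilon/6)\le\epsilon/5$. So $\beta_s-\hat\beta$ has mean zero, is uncorrelated with $\hat\beta$, and has covariance at most $2\epsilon^2(\epsilon/5)^{2s}\sigma^2H^{-1}$. This proves \eqref{eq:cov}. The triangle and Cauchy--Schwarz inequalities give \eqref{eq:first}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frontier}(i)}

Every stored row has the form $X^\top a$ for a coefficient vector $a$ known to the algorithm. The key lemma bounds what a row algorithm can learn about a Gaussian matrix--vector product.

\begin{lemma}\label{lem:info}
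Let $W\in\R^{N\times p}$ and $z\in\R^N$ have independent standard Gaussian entries. Run a row algorithm on $W$ for a bounded number of steps, with initial information independent of $(W,z)$. Whenever it inspects a stored row $W^\top a$ or takes an inner product with it, also reveal $a^\top z$. Let $\cT$ be the $\sigma$-field of everything it learns. Let $A$, $m$ and $R$ be its numbers of combinations, inner products and inspections. Then for every $\lambda\ge0$,
\[
\E\bigl\|\E[W^\top z\mid\cT]\bigr\|^2\le p\,\E\Bigl[h(\lambda)\min\{N,m+R\}+\lambda\Bigl(A+R+\frac mp\Bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Regard an inspection as $p$ inner products with the same row. The $l$-th query then reveals $a_l^\top z$ and $\langle a_lb_l^\top,W\rangle$, where $a_l$ and $b_l$ depend only on earlier information. Put
\[
\cU=\operatorname{span}\{a_l\},\qquad\cV=\operatorname{span}\{a_lb_l^\top\}.
\]
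Then $\dim\cU\le\min\{N,m+R\}$ and $\dim\cV\le m+pR$. Write $z=\hat z+\tilde z$ and $W=\hat W+\tilde W$, where $\hat z=P_{\cU}z$ and $\hat W=P_{\cV}W$ are orthogonal projections.

Observing a linear functional of a standard Gaussian vector leaves its orthogonal component independent and standard Gaussian. By induction over the queries, $\hat z$ and $\hat W$ are $\cT$-measurable, and given $\cT$, the remainders $\tilde z$ and $\tilde W$ are independent standard Gaussians on $\cU^\perp$ and $\cV^\perp$.

\emph{An identity.} The columns of $\hat W$ lie in $\cU$, so $\hat W^\top\tilde z=0$ and
\[
W^\top z=\hat W^\top\hat z+\tilde W^\top\hat z+\tilde W^\top\tilde z .
\]
The three terms are orthogonal in $L^2$, and the first is $\E[W^\top z\mid\cT]$. Let $e_1,\dots,e_p$ be the standard basis. For a fixed vector $u$,
\[
\E\bigl[\|\tilde W^\top u\|^2\mid\cT\bigr]=p\|u\|^2-\sum_{j=1}^p\|P_{\cV}(ue_j^\top)\|_F^2,
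\]
and the last sum vanishes when $u\perp\cU$. Apply this with $u=\hat z$ and $u=\tilde z$. Since $\E\|W^\top z\|^2=Np$ and $\E\|\hat z\|^2+\E\|\tilde z\|^2=N$, we obtain
\begin{equation}\label{eq:infoid}
\E\|\hat W^\top\hat z\|^2=\E\sum_{j=1}^p\|P_{\cV}(\hat ze_j^\top)\|_F^2 .
\end{equation}

\emph{Counting combinations.} Start with the partition of $\{1,\dots,N\}$ into singletons, and attach each original row to its class. At each combination, merge the classes of the two operands and attach the new row to the result. The final classes $C$ satisfy $\sum_C(|C|-1)\le A$, and each $a_l$ is supported in one of them. Thus $\cU$ and $\cV$ split as orthogonal sums of spaces $\cU_C$ and $\cV_C$ supported in the classes.

Let $\hat z_C=P_{\cU_C}z$ and $\pi_C=\min\{1,\dim\cV_C/p\}$. The $p$ matrices $\hat z_Ce_j^\top$ are orthogonal and have norm $\|\hat z_C\|$. Hence
\begin{equation}\label{eq:split}
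\sum_j\|P_{\cV}(\hat ze_j^\top)\|_F^2=\sum_C\sum_j\|P_{\cV_C}(\hat z_Ce_j^\top)\|_F^2\le p\sum_C\pi_C\|\hat z_C\|^2 .
\end{equation}

Apply Gram--Schmidt to $a_1,a_2,\dots$. For each query that enlarges the span, let $u_l$ be the new unit vector and let $g_l=u_l^\top z$. Both $u_l$ and the event that the span grows are determined before the query, and $g_l$ is standard Gaussian given that history. Therefore
\[
\E\sum_l(g_l^2-\lambda)_+=h(\lambda)\,\E\dim\cU .
\]
Each $u_l$ is supported in one final class, and $\|\hat z_C\|^2$ is the sum of the at most $|C|$ terms $g_l^2$ belonging to $C$. Use $g_l^2\le(g_l^2-\lambda)_++\lambda$ and $\pi_C|C|\le|C|-1+\dim\cV_C/p$ to get
\[
\sum_C\pi_C\|\hat z_C\|^2\le\sum_l(g_l^2-\lambda)_++\lambda\Bigl(A+\frac{\dim\cV}p\Bigr).
\]
Take expectations and combine with \eqref{eq:infoid} and \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}(i)]
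Take $\Sigma=I$ and $\sigma=1$, and draw $\beta\sim\mathcal N(0,I_d)$. It suffices to bound the average risk. Let $D=X^\top\zeta-\beta$.

\emph{Step 1: what the algorithm knows about $D$.} Condition on $\beta$. Let $u=\beta/\|\beta\|$, and let the columns of $V$ be an orthonormal basis of $u^\perp$. Put $\alpha=(1+\|\beta\|^2)^{-1/2}$ and $\alpha'=\alpha\|\beta\|$. Then
\[
W=XV,\qquad\bar y=\alpha Y=\alpha'Xu+\alpha\zeta,\qquad z=-\alpha Xu+\alpha'\zeta
\]
are independent standard Gaussians, and $Xu=\alpha'\bar y-\alpha z$. Given $\beta$ and $Y$, an answer $a^\top Xb$ is determined by $a^\top z$ and $a^\top W(V^\top b)$. The algorithm can therefore be simulated in the setting of Lemma \ref{lem:info}, with $p=d-1$ and with $\beta$, $Y$ and its own randomness included in $\cT$.

The budget gives $A+2m\le(c+o(1))N$ and $R=o(N)$. Let $\lambda\le\lambda_*$ attain the minimum defining $\eff(c)$. Then $h(\lambda)\ge2\lambda$, so
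\[
h(\lambda)\min\{N,m+R\}+\lambda A\le(h(\lambda)-2\lambda)N+\lambda(A+2m+2R)\le(\eff(c)+o(1))N .
\]
Also $m/p=o(N)$, because $d\to\infty$. Next,
\[
D=\alpha'VW^\top z+\alpha VW^\top\bar y+u\,(Xu)^\top\zeta-\beta .
\]
Since $\E\alpha^2\le1/(d-2)$, each of the last three terms has second moment $O(N)=o(Nd)$. Lemma \ref{lem:info} now yields
\begin{equation}\label{eq:score}
\E\|\E[D\mid\cT]\|^2\le(\eff(c)+o(1))Nd .
\end{equation}

\emph{Step 2: the error is correlated with $D$.} Let $M=X^\top X+I$ and $\bar\beta=M^{-1}X^\top Y$. Given the data, $\beta\sim\mathcal N(\bar\beta,M^{-1})$. So $v=M^{1/2}(\bar\beta-\beta)$ is standard Gaussian and independent of $w=M^{1/2}(\tilde\beta-\bar\beta)$. With $\Delta=\tilde\beta-\beta$, we have $D=M^{1/2}v$ and $M^{1/2}\Delta=w+v$. Hence
\[
\Delta^\top D=\|v\|^2+w^\top v .
\]
Fix $T\ge1$ and let $\mathcal G=\{N\|\Delta\|^2\le Td\}$. We can write $w^\top v=\|w\|g$ with $g$ standard Gaussian, and on $\mathcal G$ we have $\|w\|\le(\|M\|Td/N)^{1/2}+\|v\|$. By (F2), $\E\|M\|=O(N)$. The Cauchy--Schwarz inequality gives $\E[\mathbf 1_{\mathcal G}|w^\top v|]=O(\sqrt{Td})$. Since also $\E\bigl|\|v\|^2-d\bigr|\le\sqrt{2d}$,
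\begin{equation}\label{eq:corr}
\E[\mathbf 1_{\mathcal G}\Delta^\top D]=d\,(\Pr\mathcal G+o(1)).
\end{equation}

\emph{Step 3: conclusion.} Let $\mathcal R=\E\min\{T,N\|\Delta\|^2/d\}$. Then $\Pr\mathcal G\ge1-\mathcal R/T$ and $\E[\mathbf 1_{\mathcal G}\|\Delta\|^2]\le\mathcal Rd/N$. The vector $\mathbf 1_{\mathcal G}\Delta$ is $\cT$-measurable, so $D$ may be replaced by $\E[D\mid\cT]$ in \eqref{eq:corr}. By the Cauchy--Schwarz inequality and \eqref{eq:score},
\[
1-\mathcal R/T-o(1)\le\sqrt{\mathcal R\,(\eff(c)+o(1))}.
\]
By (F2), $X^\top X\succeq(1-o(1))NI$ with probability $1-o(1)$, so $\limsup\mathcal R\le\mathrm{PE}$. If $\mathrm{PE}$ is finite, we obtain $1-\mathrm{PE}/T\le\sqrt{\mathrm{PE}\cdot\eff(c)}$. Letting $T\to\infty$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frontier}(ii)}

The algorithm computes residuals for a fraction $f$ of the rows. Of these, it sums only the fraction $a$ with the largest residuals. Take
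\[
(f,a)=(c/c_*,\,c_*-2)\ \text{ if }c\le c_*,\qquad (f,a)=(1,\,\min\{1,c-2\})\ \text{ otherwise}.
\]
By \eqref{eq:eff}, $f(2+a)\le c$ and $f\psi(a)=\eff(c)$. Put $m=\lceil\sqrt N\rceil$, so that $m/d\to\infty$.

One \emph{step of size $n\ge m$} improves an estimate $b$ as follows. Take $n$ unused rows $(X_{\cI},Y_{\cI})$, and compute $\rho=Y_{\cI}-X_{\cI}b$ and $\hat s^2=\|\rho\|^2/n$. Let $q^0$ keep the $\lceil an\rceil$ entries of $\rho$ of largest magnitude and set the others to zero. Round its entries to the nearest multiples of $\hat s/\sqrt d$ to get $q$. Let $\hat\Sigma$ be the empirical second-moment matrix of $m$ further unused rows, and set
\[
b^+=b+\hat\Sigma^{-1}v,\qquad v=\frac{\hat s^2}{\rho^\top q}\,X_{\cI}^\top q .
\]
The largest entries can be selected in $O(n)$ time. The vector $q$ takes $O(\sqrt{nd})$ values, so $X_{\cI}^\top q$ can be formed with that many buckets. The step therefore uses $n$ inner products, at most $\lceil an\rceil$ combinations and $O(\sqrt{nd}+m)$ inspections. Its FLOP count is
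\begin{equation}\label{eq:stepcost}
(2+a)nd+O\bigl(n+d\sqrt{nd}+md^2\bigr).
\end{equation}
The step is equivariant under invertible changes of the features, so we may assume $\Sigma=I$.

\begin{lemma}\label{lem:step}
For fixed $a$, uniformly in $b$, $\beta$, $\sigma$ and $n\ge m$,
\[
\E\|b^+-\beta\|^2\le O(d/m)\,\|b-\beta\|^2+(1+o(1))\frac{\sigma^2d}{n\psi(a)} .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\beta-b$ and $s^2=\sigma^2+\|\Delta\|^2$. Then $\rho\sim\mathcal N(0,s^2I_n)$ and $x_t=\rho_t\Delta/s^2+x_t'$. The $x_t'$ are independent centered Gaussians with covariance at most $I$, and they are independent of $\rho$. Thus
\[
v=\frac{\hat s^2}{s^2}\Delta+\frac{\hat s^2}{\rho^\top q}\sum_tq_tx_t' .
\]
Let $\chi=(\rho^\top q)^2/(\|\rho\|^2\|q\|^2)$. It depends only on the direction of $\rho$, so it is independent of $\hat s$. Hence $\E v=\Delta$ and
\[
\E\|v-\Delta\|^2\le\frac{2\|\Delta\|^2}n+\frac{s^2d}n\,\E\chi^{-1}.
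\]
Since $\|q-q^0\|\le\|\rho\|/(2\sqrt d)$, we have $\chi=\|q^0\|^2/\|\rho\|^2+O(d^{-1/2})$. The ratio on the right is always at least $a$, and it tends to $\psi(a)$ in probability by the law of large numbers. By bounded convergence, $\E\chi^{-1}=(1+o(1))/\psi(a)$.

Finally,
\[
\beta-b^+=(I-\hat\Sigma^{-1})\Delta-\hat\Sigma^{-1}(v-\Delta).
\]
The two terms are orthogonal in $L^2$, because $\hat\Sigma$ is independent of $v$. By (F3), $\E(I-\hat\Sigma^{-1})^2=O(d/m)I$ and $\E\hat\Sigma^{-2}=(1+O(d/m))I$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}(ii)]
Let $L=\sqrt{m/d}$, which tends to infinity, and let $n=(f-o(1))N$ be an integer. Let $K=O(\log N)$ be the least integer with $n/L^K\le m$. Let $b_0$ be the OLS estimator on $m$ inspected rows. For $i=1,\dots,K$, obtain $b_i$ from $b_{i-1}$ by a step of size $\lceil n/L^{K-i}\rceil$.

In total this uses $n+O(N/L+Km)=n+o(N)$ rows, so $n$ can be chosen to make them fit. There are $O(K\sqrt{Nd})=o(N)$ inspections. By \eqref{eq:stepcost} and $d\log N=o(\sqrt N)$, the charge and the FLOP count are at most $(f(2+a)+o(1))Nd$.

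Put $u_i=nL^{i-K}\,\E\|b_i-\beta\|^2/(\sigma^2d)$. By (F3), $u_0\le2$ for large $N$. Lemma \ref{lem:step} gives
\[
u_i\le O(1/L)\,u_{i-1}+(1+o(1))/\psi(a).
\]
Hence $u_K\le(1+o(1))/\psi(a)$, that is,
\[
\frac{N\,\E\|b_K-\beta\|^2}{\sigma^2d}\le\frac{1+o(1)}{f\psi(a)}=\frac{1+o(1)}{\eff(c)} .
\]
By (F2), $\|X\|^2\le(1+o(1))N$ with probability $1-o(1)$. The exceptional event contributes $o(1)$ to each truncated risk. So $\mathrm{PE}\le1/\eff(c)$, and part (i) gives equality.
\end{proof}

\end{document}
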